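\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,cite,url}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par}
\allowdisplaybreaks[2]

\title{Critical Rates for Randomly Timed Controller Updates in Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, how often the operators of a linear network can rewrite their own closed-loop rows without coordinating their timing. The couplings are bounded and lie on a graph of degree at most $d$, every configuration reached has a quadratic certificate with decay rate $\sigma$, and each operator acts at random times with bounded intensity. Updates may be permanent and chosen adversarially from the past, and successive certificates need not be related. To the update rates we associate a load $\Lambda$, the value of a convex program on the graph. If $\Lambda<\sigma/49$, every execution is mean-square exponentially stable, with a cost bound independent of the network size. If the rates are positive and $\Lambda\ge Cd\sigma$, for a large absolute constant $C$, some system has infinite expected cost under independent Poisson clocks, although all its mixed configurations are certified. This converse uses subsystems with large dimension and fast internal dynamics, neither of which enters the sufficient condition. On large tori with coupling bound $a\ge2\sigma$, the critical rate per operator has order $\sigma^2/a$ in one dimension, $\sigma^3a^{-2}\log(a/\sigma)$ in two, and $\sigma^3/a^2$ in three or more. Deterministic timing, in contrast, can destabilize a ring with $a\ge15\sigma$ at an average rate per operator that vanishes with its size.
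\end{abstract}

\section{Introduction}

A large feedback system is maintained by many parties, each of which revises the model and the controller of its own part. Mariano and Frasca~\cite{MF} study this situation for recommender systems. Each operator owns the gain rows of a group of users, and local corrections of an inherited quadratic certificate cover the mixed configurations that arise during deployment. When updates keep arriving, their convergence guarantee requires the storage increases, summed over all operators, to accrue more slowly than the decay rate $\sigma$ of the certificate. They leave open the renewal of the certificate after permanent changes.

In this context, a basic question is how often the operators may act if certificates are renewed freely, so that all one knows is that each configuration is certified when held. There are two obstructions. First, a local update can multiply the storage by a fixed factor, and the number of updates per unit time grows with the number $n$ of operators. Charging every update against one decay rate leaves each operator a rate of order $\sigma/n$. Second, this loss can be real. A front of updates can travel with a disturbance and amplify it at every step, while each operator acts very rarely (Proposition~\ref{prop:det}). A guarantee that does not deteriorate with $n$ must therefore use something other than counts of updates.

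Existing results count switches globally or impose structure on the certificate. Average dwell time~\cite{HM} and its counterparts for random switching~\cite{CL} charge each switch of the whole system with a worst-case jump factor. Coupled Lyapunov equations are exact for Markov switching~\cite{CFT}, but they involve one matrix per joint mode, which has motivated reduced-mode tests~\cite{LB}. Small-gain and plug-and-play results~\cite{YL,Zaker,Saccani} are compositional, but they require certificates attached to single subsystems and a gain condition on the interconnection. Localized stability tests~\cite{MS} concern a fixed system. To our knowledge, neither a size-independent update rate nor a matching limit was known for networks whose configurations are only assumed to be certified one by one.

We provide both, for linear networks with bounded couplings and random update times of bounded intensity. We show that the effect of an update on the cost is bounded by an electrical capacity of the updating operator, with weights that do not depend on the update. Summing these capacities gives a static ledger for the update rates, with maximal load $\Lambda$. Theorem~\ref{thm:safe} proves mean-square exponential stability and a two-sided cost estimate when $\Lambda<\sigma/49$. It also covers transitions of bounded duration and growth that pass through unstable configurations. Theorem~\ref{thm:unsafe} proves that, on every graph of degree at most $d$, positive rates with $\Lambda\ge Cd\sigma$ give infinite expected cost for some system with large and fast subsystems. Thus $\Lambda$ describes the safe rates up to a factor that depends only on $d$. On vertex-transitive graphs, the total safe rate has the order of $\sigma$ times the trace of a Laplacian resolvent. The global budget of dwell-time theory is the contribution of a single zero eigenvalue to this trace.

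Several ingredients come from other fields. Comparing all possible updates with one unperturbed trajectory is the idea of the hybrid argument for quantum search~\cite{BBBV}, and the cutoffs follow the localization method for Schr\"odinger operators~\cite{Simon}. The closest use of these ideas is by Li~\cite{Li}, who bounds the time of quantum spatial search below by an effective resistance, with a logarithm in two dimensions. Our dynamics are not unitary, and we need a bound on the cost that is linear in the capacity. The converse adapts the detection of marked vertices by quantum walks~\cite{Szegedy,Belovs} and the principle of an echo experiment~\cite{Peres}.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:ledger} proves that the ledger is sufficient, and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:example} evaluates the critical rate and compares random with deterministic timing. Section~\ref{sec:disc} concludes.

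\emph{Notation.} We write $\Sym(B)=B+B^\top$ and $[A,B]=AB-BA$. Norms are Euclidean or induced, while $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$. The block $M_{ij}$ maps the states of operator $j$ to those of operator $i$. A function $\phi$ on the operators is identified with the matrix $\diag(\phi_jI)$, and $I_S$ is the diagonal projector onto the operators in $S$.

\section{Model, certificates, and update times}\label{sec:model}

We first describe the network, then what is certified, and finally when the updates take place.

\subsection{Closed loop and ownership}

Let $\mathcal B=\{1,\ldots,n\}$ be the set of operators. Operator $b$ has a state $z_b$ of any finite dimension, and $z=\col(z_b)$ obeys $\dot z=M(t)z$. Operator $b$ owns block row $b$ of $M$. In~\cite{MF}, $z_b$ collects the opinions of a slot of users and $M=A-F$, so a row changes when the local model or the local gain does.

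The network is given by coupling bounds $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$. Operators $i,j$ are neighbors if $a_{ij}>0$, and each operator has at most $d\ge1$ neighbors. A matrix is \emph{compatible} if
\begin{equation}
\|M_{ij}\|\le a_{ij}\qquad\text{for all }i\ne j.\label{eq:compat}
\end{equation}
The diagonal blocks are not restricted.

\subsection{Plans and their certificates}

An update may be a step or a ramp. To treat both, we call a \emph{plan} at time $t$ a bounded measurable map $s\mapsto M(s)$, $s\ge t$, with compatible values. It describes the closed loop if no further update starts. With $\Phi$ its transition matrix, its value matrix is
\begin{equation*}
\Pi(s)=\int_s^\infty\Phi(s',s)^\top\Phi(s',s)\,ds'.
\end{equation*}
The plan is \emph{$\sigma$-certified} if $\Pi(s)\preceq\sigma^{-1}I$ for all $s\ge t$. If also $\|M(s)\|\le\bar m$ for all $s$, then
\begin{equation}
\dot\Pi+\Sym(\Pi M)=-I,\qquad \frac{I}{2\bar m}\preceq\Pi\preceq\frac I\sigma,\label{eq:lyap}
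\end{equation}
so the trajectories of the plan decay exponentially.

A constant plan is a held configuration. It is $\sigma$-certified exactly when some $P$ satisfies $0\prec P\preceq\sigma^{-1}I$ and $\Sym(PM)\preceq-I$. In particular, the configurations admitted in~\cite[Theorem~1]{MF} are $\sigma$-certified, with the rate $\sigma$ of~\cite[Theorem~2]{MF}.

\subsection{Executions and the rate problem}

An \emph{execution} is defined on a filtered probability space and starts from a deterministic plan and a deterministic state $z_0$. Each operator $b$ has a counting process $\mathsf N_b$, its clock, and at each time $t$ it holds a proposal. The proposal is a plan that differs from the plan in force just before $t$ only in block row $b$. When the clock of $b$ rings, its proposal becomes the plan in force. The state is continuous and follows the plan in force.

\begin{assumption}\label{as:cert}
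The initial plan and all proposals are $\sigma$-certified. Their norms are bounded by a deterministic constant $\bar m$, which may depend on the execution.
\end{assumption}

\begin{assumption}\label{as:time}
The clocks have no common jumps, and $\mathsf N_b$ has a predictable intensity at most $\lambda_b$. The proposals are predictable, jointly measurably in the time argument of the plan.
\end{assumption}

Assumption~\ref{as:cert} is what an admission test provides, a rejected proposal being replaced by the plan in force. No relation between successive certificates is required, and no change has to be withdrawn. An operator can meet Assumption~\ref{as:time} by waiting an independent exponential time of mean $1/\lambda_b$ before each update. Its proposal may depend on the entire past, including the state, but not on future rings.

We measure the deployment cost by
\begin{equation*}
J=\E\int_0^\infty\|z(t)\|^2\,dt.
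\end{equation*}
A stage cost $z^\top W(t)z$ with $qI\preceq W(t)\preceq\bar qI$ has expected integral between $qJ$ and $\bar qJ$. The rate vector $\lambda=(\lambda_b)$ is \emph{safe} if $J<\infty$ for every execution satisfying Assumptions~\ref{as:cert} and~\ref{as:time}, whatever the state dimensions.

\emph{Problem.} Given $(a_{ij})$ and $\sigma$, characterize the safe rate vectors, and bound $J$, with constants that do not depend on $n$.

\section{Local sensitivity and the rate ledger}\label{sec:ledger}

We bound the effect of one update on the cost-to-go and then add these bounds over the operators.

\subsection{Bounding the effect of one update}

A \emph{profile} of operator $b$ is a function $\phi:\mathcal B\to[0,1]$ with $\phi_b=1$. Its \emph{charge} at operator $j$ is
\begin{equation}
e_j(\phi)=\phi_j^2+\frac{d}{\sigma^2}\sum_i a_{ij}^2(\phi_i-\phi_j)^2.\label{eq:charge}
\end{equation}
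Clipping a real function to $[0,1]$ does not increase any charge.

\begin{lemma}\label{lem:sens}
Let $M$ be a $\sigma$-certified plan at time $t$, and let $z$ be a state. There are weights $\mathsf m_j\ge0$, depending only on $M$, $t$ and $z$, with $\sum_j\mathsf m_j\le49\|z\|^2/\sigma$ and the following property. For every $b$, every $\sigma$-certified plan $M'$ that differs from $M$ only in block row $b$, and every profile $\phi$ of $b$, the value matrices satisfy
\begin{equation}
|z^\top(\Pi'(t)-\Pi(t))z|\le\sum_j\mathsf m_j\,e_j(\phi).\label{eq:sens}
\end{equation}
\end{lemma}

\begin{proof}
Take $t=0$. Let $x$ and $x'$ be the trajectories of the two plans from $z$, and let $p=\Pi x$. By~\eqref{eq:lyap}, $\dot p=-M^\top p-x$ and $\|p(s)\|\le\|x(s)\|/\sigma$. Define
\begin{equation*}
\mathsf m_j=\frac8\sigma\|z_j\|^2+\sigma\|p_j(0)\|^2+29\|x_j\|_2^2+11\sigma^2\|p_j\|_2^2.
\end{equation*}
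Since $\|x\|_2^2\le\|z\|^2/\sigma$, these weights have the stated sum.

Set $\psi=\phi^2$, $f=1-\psi$, and $|y|_e^2=\sum_je_j(\phi)\|y_j\|^2$. For compatible $B$, block $i$ of $[\phi,B]y$ is $\sum_j(\phi_i-\phi_j)B_{ij}y_j$ and has at most $d$ nonzero terms. Hence
\begin{equation*}
\|[\phi,B]y\|^2\le\sigma^2\big(|y|_e^2-\|\phi y\|^2\big).
\end{equation*}
The same holds for $B^\top$. We have $|\psi_i-\psi_j|\le2|\phi_i-\phi_j|$ and $[\psi,B]=\phi[\phi,B]+[\phi,B]\phi$. These give, respectively,
\begin{gather}
\|[\psi,B]y\|\le2\sigma|y|_e,\qquad\|[\psi,B]^\top y\|\le2\sigma|y|_e,\label{eq:comm1}\\
|\tilde y^\top[\psi,B]y|\le\sigma|\tilde y|_e|y|_e,\label{eq:comm2}
\end{gather}
where~\eqref{eq:comm2} uses the Cauchy--Schwarz inequality. Introduce the nonnegative numbers $A_1,\ldots,A_4$ by
\begin{gather*}
A_1^2=|z|_e^2/\sigma,\qquad A_2^2=\sigma|p(0)|_e^2,\\
A_3^2=\int_0^\infty|x|_e^2\,ds,\qquad A_4^2=\sigma^2\int_0^\infty|p|_e^2\,ds.
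\end{gather*}

Because $f_b=0$, we have $fM=fM'$. The remainder $r=x'-fx$ therefore satisfies
\begin{equation*}
\dot r=M'r+[\psi,M']x,\qquad r(0)=\psi z.
\end{equation*}
Integrating the derivative of $r^\top\Pi'r$ and using~\eqref{eq:lyap} and~\eqref{eq:comm1} gives $\|r\|_2^2\le A_1^2+4A_3\|r\|_2$. Thus
\begin{equation}
\|r\|_2\le A_1+4A_3.\label{eq:rem}
\end{equation}
Next, $fM=fM'$ implies $f[\psi,M']=f[\psi,M]$, and so
\begin{equation*}
\tfrac{d}{ds}(p^\top fr)=-x^\top fr-p^\top[\psi,M]r+(fp)^\top[\psi,M]x.
\end{equation*}
Integrate over $(0,\infty)$, where the boundary term at infinity vanishes. By~\eqref{eq:comm1}--\eqref{eq:rem} and $|fp|_e\le|p|_e$,
\begin{equation}
|\langle fx,r\rangle|\le A_1A_2+2A_4(A_1+4A_3)+A_3A_4.\label{eq:lin}
\end{equation}
Finally,
\begin{equation*}
\|x'\|_2^2-\|x\|_2^2=\|r\|_2^2-\big(\|x\|_2^2-\|fx\|_2^2\big)+2\langle fx,r\rangle.
\end{equation*}
The term in parentheses lies in $[0,2A_3^2]$, since $1-f^2\le2\phi^2$. The difference of the first two terms is therefore at most $(A_1+4A_3)^2$ in absolute value. With~\eqref{eq:lin} and $2A_iA_k\le A_i^2+A_k^2$, the left side of~\eqref{eq:sens} is at most $8A_1^2+A_2^2+29A_3^2+11A_4^2$, which is its right side.
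\end{proof}

Minimized over $\phi$, the right side of~\eqref{eq:sens} is the capacity of $b$ in a resistor network with leakage. The state chooses the weights of this network, but the same weights serve all operators and all their proposals.

\subsection{The ledger and the stability guarantee}

Let each operator choose a profile $\phi^b$ and pay its charges in proportion to its rate. The \emph{load} of $\lambda$ is
\begin{equation}
\Lambda=\min_{(\phi^b)}\ \max_j\ \sum_b\lambda_b\,e_j(\phi^b).\label{eq:load}
\end{equation}
This is a convex program in the profiles. It involves the graph and $\sigma$, but neither the state nor the updates.

\begin{theorem}\label{thm:safe}
Suppose that $\rho=49\Lambda/\sigma<1$. Every execution satisfying Assumptions~\ref{as:cert} and~\ref{as:time} obeys
\begin{gather}
\frac{V_0}{1+\rho}\le J\le\frac{V_0}{1-\rho},\label{eq:cost}\\
\E\|z(t)\|^2\le\frac{2\bar m}{\sigma}\,e^{-(1-\rho)\sigma t}\|z_0\|^2,\label{eq:decay}
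\end{gather}
where $V_0\le\|z_0\|^2/\sigma$ is the cost of the initial plan from $z_0$. The state also converges exponentially almost surely.
\end{theorem}

\begin{proof}
Let $V(t)$ be the cost-to-go from $z(t)$ under the plan in force. Between rings, $\dot V=-\|z\|^2$ by~\eqref{eq:lyap}. Let $D_b(t)$ be the jump that $V$ would make if the clock of $b$ rang at $t$. This process is predictable, and it is bounded on bounded intervals because $\|z(t)\|\le e^{\bar mt}\|z_0\|$. Lemma~\ref{lem:sens}, with optimal profiles in~\eqref{eq:load}, gives
\begin{equation*}
\sum_b\lambda_b|D_b(t)|\le\sum_j\mathsf m_j\sum_b\lambda_be_j(\phi^b)\le\rho\|z(t)\|^2.
\end{equation*}
By the definition of an intensity~\cite{Bremaud}, the expected sum of the jumps of $V$ due to $b$ equals the expected integral of $D_b$ times the intensity of $\mathsf N_b$. Hence $v=\E V$ is absolutely continuous and, with $u=\E\|z\|^2$,
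\begin{equation*}
-(1+\rho)u\le\dot v\le-(1-\rho)u\quad\text{almost everywhere}.
\end{equation*}
Since $u/(2\bar m)\le v\le u/\sigma$, the right inequality gives~\eqref{eq:decay} and $v\to0$. Integrating both inequalities gives~\eqref{eq:cost}. The last claim follows from~\eqref{eq:decay} at integer times, the Borel--Cantelli lemma, and $\|\dot z\|\le\bar m\|z\|$.
\end{proof}

Two choices of profiles are instructive. The constant profile gives $\Lambda\le\sum_b\lambda_b$, which is a global budget of dwell-time type. The indicator of $b$ gives, with $a=\max a_{ij}$, the sufficient condition
\begin{equation}
\max_b\lambda_b<\frac{\sigma^3}{49\,(\sigma^2+2d^2a^2)}.\label{eq:cubic}
\end{equation}
Thus every operator may act at a rate independent of $n$, on every graph of bounded degree and coupling. No credits are kept, and no operator needs to know when the others act.

\subsection{Transitions through uncertified configurations}

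Since Assumption~\ref{as:cert} concerns plans, the configurations visited during a transition need not be stable. Suppose that each update moves the rows of its operator along a compatible path that is fixed when the update starts, and holds them constant after at most $h$ time units. The \emph{destination} of a plan is the configuration reached when all started transitions are complete.

\begin{corollary}\label{cor:ramps}
Suppose that the initial plan is constant, that it and every proposal have a $\sigma_0$-certified destination, and that these plans are uniformly bounded and satisfy $\Sym(M(s))\preceq2\nu I$ for some $\nu\ge0$. Under Assumption~\ref{as:time}, Theorem~\ref{thm:safe} applies with $\sigma=\sigma_0e^{-2\nu h}/(1+\sigma_0h)$.
\end{corollary}

\begin{proof}
For any $s$ in its domain, a plan equals its destination after time $s+h$, and $\|\Phi(s',s)\|\le e^{\nu h}$ for $s\le s'\le s+h$. Hence $\Pi(s)\preceq e^{2\nu h}(h+1/\sigma_0)I$.
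\end{proof}

This covers an unannounced local change of the plant that occurs with bounded intensity and is followed by a predetermined response of its operator within time $h$. Only the destinations need a certificate, however many transitions overlap.

\section{Necessity of the ledger}\label{sec:converse}

We now show that a large load permits instability on every graph. A large load first yields weights for which the operators that act in a short window have capacity close to one. A wave on the graph can detect such a set. We then build a system that runs the detector twice and amplifies the difference, which is zero in every held configuration.

Throughout this section all $\lambda_b$ are positive, and
\begin{equation}
\Lambda\ge Cd\sigma,\qquad C=2\cdot10^{11}.\label{eq:big}
\end{equation}
We have not optimized $C$. Set $\gamma=162\sigma$ and $\tau=1/(5\gamma)=1/(810\sigma)$. Let $S$ be the random set that contains each $b$ independently with probability $\pi_b=1-e^{-\lambda_b\tau}$.

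\subsection{From load to capacity}

Let $e_j^\tau$ be the charge~\eqref{eq:charge} with $d/\sigma^2$ replaced by $\tau^2$, so that $e_j\le810^2d\,e_j^\tau$. For a probability vector $w$ on $\mathcal B$, define
\begin{equation*}
\capa_w(S)=\min\Big\{\sum_jw_je_j^\tau(\phi):\ \phi=1\text{ on }S\Big\}.
\end{equation*}
By clipping, the minimum may be taken over $[0,1]^n$.

\begin{lemma}\label{lem:cap}
Under~\eqref{eq:big}, some probability vector $w$ with positive entries satisfies $\E\capa_w(S)>0.9$.
\end{lemma}

\begin{proof}
Otherwise, by continuity, $\E\capa_w(S)\le0.9$ for every probability vector $w$. The function $\sum_jw_j\E e_j^\tau(\phi^S)$ is linear in $w$ and convex in the family $(\phi^S)_{S\subseteq\mathcal B}$, and both range over compact convex sets. The minimax theorem gives one family, with $\phi^S=1$ on $S$, such that $\E e_j^\tau(\phi^S)\le0.9$ for every $j$. In particular, $\E\phi^S_b\le\sqrt{0.9}<0.95$ for every $b$.

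We take the first-order terms of the Efron--Stein decomposition~\cite{ES} of $\phi^S$. Set
\begin{equation*}
\chi^b=\E[\phi^S\mid b\in S]-\E\phi^S,
\end{equation*}
so that $\chi^b_b\ge1/20$. The variables $\xi_b=(\mathbf 1_{b\in S}-\pi_b)/\sqrt{\pi_b(1-\pi_b)}$ are orthonormal, and $\E[\xi_b\phi^S]=\sqrt{\pi_b/(1-\pi_b)}\,\chi^b$. Each $e_j^\tau$ is a sum of squares of linear forms, so Bessel's inequality yields
\begin{equation*}
\sum_b\frac{\pi_b}{1-\pi_b}\,e_j^\tau(\chi^b)\le\E e_j^\tau(\phi^S)\le0.9.
\end{equation*}
Here $\pi_b/(1-\pi_b)\ge\lambda_b\tau$. Clipping $20\chi^b$ to $[0,1]$ gives profiles with $\sum_b\lambda_be_j^\tau(\phi^b)\le360/\tau$ for all $j$. Hence $\Lambda\le360\cdot810^3d\sigma<Cd\sigma$, a contradiction.
\end{proof}

\subsection{A local detector}

Fix $w$ from Lemma~\ref{lem:cap}, and let $v$ be the unit vector with $v_j=\sqrt{w_j}$. A \emph{register} is a vector $(x,y)$ with one entry $x_i$ for each operator and one entry $y_{ij}$ for each ordered pair of neighbors. Operator $i$ owns $x_i$ and the $y_{ij}$. Write $\iota x=(x,0)$, and define
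\begin{equation*}
(Bx)_{ij}=a_{ij}\Big(\frac{v_j}{v_i}x_i-x_j\Big),\qquad\Omega(x,y)=(-B^\top y,Bx).
\end{equation*}
Then $Bv=0$ and $\Omega$ is skew-symmetric. It is also compatible, since $\Omega_{ij}$ only sends $x_j$ to $y_{ij}$ and $y_{ji}$ to $x_i$, with coefficients $-a_{ij}$ and $a_{ij}$.

Let $Z_S$ be the projector that sets $x_b$ to zero for $b\in S$, acting on registers or on $\R^n$. For $\alpha\in[0,1]$ and an integer $\kappa\ge2$, a \emph{pulse} is the product of $\kappa$ factors
\begin{equation}
U_S=\big(Z_S(I+\alpha\tau\Omega/\kappa)\big)^{\kappa-1}Z_S.\label{eq:pulse}
\end{equation}
Each factor has norm at most $(1+\tau^2\|\Omega\|^2/\kappa^2)^{1/2}$. Set $C_S=\iota^\top U_S\iota$.

\begin{lemma}\label{lem:det}
There is $\alpha\in[0,1]$ such that, for all large $\kappa$, the matrix $K=\E[C_\varnothing-C_S]$ is symmetric and $v^\top Kv\ge1/2$.
\end{lemma}

\begin{proof}
Let $L_S=Z_SB^\top BZ_S$, which commutes with $Z_S$. We have $U_S=(I+\alpha\tau Z_S\Omega Z_S/\kappa)^{\kappa-1}Z_S$. The $x$-block of $(Z_S\Omega Z_S)^k$ is zero for odd $k$ and $(-L_S)^{k/2}$ for even $k$. Hence $C_S$ is symmetric, $C_\varnothing v=v$, and $C_S\to\cos(\alpha\tau L_S^{1/2})Z_S$ as $\kappa\to\infty$.

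The substitution $u_j=v_j(1-\phi_j)$ gives
\begin{align*}
\capa_w(S)&=\min_{u=Z_Su}\ \|v-u\|^2+\tau^2\|Bu\|^2\\
&=1-(Z_Sv)^\top(I+\tau^2L_S)^{-1}Z_Sv.
\end{align*}
For real $s$,
\begin{equation*}
\int_0^12(1-\alpha)\cos(\alpha s)\,d\alpha\le\min\Big\{1,\frac4{s^2}\Big\}\le\frac5{1+s^2},
\end{equation*}
because the integral equals $2(1-\cos s)/s^2$. By the spectral theorem, the average of $\E\,v^\top\cos(\alpha\tau L_S^{1/2})Z_Sv$ against the density $2(1-\alpha)$ is at most $5(1-\E\capa_w(S))<1/2$. Some $\alpha$ therefore gives a value below $1/2$, and the claim follows for large $\kappa$.
\end{proof}

\subsection{An unstable system with certified configurations}

\begin{theorem}\label{thm:unsafe}
Let all $\lambda_b$ be positive and let~\eqref{eq:big} hold. There are state dimensions and a finite set of block rows for each operator with the following properties.
\begin{itemize}
\item[(i)] Every matrix obtained by choosing one of its block rows for each operator is compatible and $\sigma$-certified.
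\item[(ii)] Under independent Poisson clocks of rates $\lambda_b$, and a rule that selects each new row from the time and the operator's previous row alone, some initial state gives $\limsup_{t\to\infty}t^{-1}\log\E\|z(t)\|^2>0$ and $J=\infty$.
\end{itemize}
In particular, $\lambda$ is not safe, even among step updates. The state dimensions and the norms of the diagonal blocks depend on the network and on $\lambda$.
\end{theorem}

\begin{proof}
\emph{The system.} Take a large even integer $N$, and set
\begin{equation*}
\kappa=N^3,\quad\omega=\kappa/\tau,\quad Q=(5N+4)\kappa,\quad\Theta=Q/\omega.
\end{equation*}
The state consists of cells $\zeta_c$, indexed by $c$ modulo $Q$, each holding two registers. Its dimension is $p_N\le2n(d+1)Q$. Operator $b$ owns its entries of every register and has a mode $\theta_b\in\{0,1,\ldots,N,\star\}$. Let $S_k=\{b:\theta_b=k\}$. The dynamics are
\begin{equation}
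\dot\zeta_c=-(\gamma+\omega)\zeta_c+\omega R_c(\theta)\zeta_{c-1}.\label{eq:conveyor}
\end{equation}
Write $\jmath x=(\iota x,\iota x)$. For $k=1,\ldots,N$, let $c_k=(5k-4)\kappa$, and define \emph{stage} $k$ as follows.
\begin{itemize}
\item The cells $c_k+1,\ldots,c_k+\kappa$ apply the factors of the pulse $U_{S_k}$, in order, to the first register and leave the second unchanged.
\item The cells $c_k+4\kappa,\ldots,c_k+5\kappa-1$ do the same with the two registers exchanged.
\item The cell $c_k+5\kappa$ applies $H(\eta,\eta')=6\jmath\iota^\top(\eta-\eta')$.
\end{itemize}
The \emph{gate} is the cell $c_\star=(5N+3)\kappa$, which applies $(\eta,\eta')\mapsto\jmath I_{S_\star}\iota^\top\eta$. All other $R_c$ equal $I$. The map $H$ has norm $12$, and the gate has norm at most $\sqrt2$. If the two pulses of a stage use the sets $S$ and $S'$, the stage acts on the range of $\jmath$ by
\begin{equation}
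H\diag(U_S,U_{S'})\,\jmath=6\jmath\,(C_S-C_{S'}).\label{eq:stage}
\end{equation}

\emph{Proof of (i).} Write~\eqref{eq:conveyor} as $\dot z=M(\theta)z$ with $M=-(\gamma+\omega)I+\omega\mathcal R$, where $(\mathcal R\zeta)_c=R_c\zeta_{c-1}$. Block row $b$ depends only on $\theta_b$. The only couplings between operators are the terms $\alpha Z_{S_k}\Omega$ in $\omega R_c$. They join distinct source cells to distinct target cells, so $M$ is compatible.

Fix $\theta$. The two pulses of each stage then coincide. Both $H$ and the gate take values in the range of $\jmath$, so by~\eqref{eq:stage} a product of consecutive $R_c$ vanishes if it contains two factors $H$. Any other such product contains at most one $H$, one gate and $4\kappa$ pulse factors. For large $N$ and all $j$, therefore,
\begin{equation*}
\|\mathcal R^j\|\le12\sqrt2\,(1+\tau^2\|\Omega\|^2/\kappa^2)^{2\kappa}\le18.
\end{equation*}
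Expanding $e^{\omega t\mathcal R}$ gives $\|e^{Mt}\|\le18e^{-\gamma t}$. The value matrix is thus at most $18^2/(2\gamma)=1/\sigma$ in norm.

\emph{The update rule.} All modes start at $0$. Let $t_k=c_k/\omega$ and $t_\star=c_\star/\omega$. When its clock rings at a time whose value modulo $\Theta$ is $t$, an operator takes the mode
\begin{equation*}
\begin{cases}
k,& t\in[t_k+2\tau,\ t_k+3\tau],\\
\star,& t\in[t_\star-\tau/2,\ t_\star-\tau/4],\\
0,& t\in[t_\star+\tau/4,\ t_\star+\tau/2],
\end{cases}
\end{equation*}
and otherwise keeps its mode. Let $\mathcal G$ be the event that every clock rings in each of the last two windows of the first period. Its probability $p_0>0$ does not depend on $N$. On $\mathcal G$, all modes are $0$ at time $\Theta$.

Let $\Phi$ be the transition matrix over $[0,\Theta]$, and set $\mathcal M=\E[\mathbf 1_{\mathcal G}\Phi]$. Restricting to the event that the analogue of $\mathcal G$ occurs in each of the first $l$ periods, and using independent increments, gives $\E\|z(l\Theta)\|\ge\|\mathcal M^lz_0\|$. Within a period, $\|z\|$ changes by at most a fixed factor. So (ii) follows if $\mathcal M$ has spectral radius above one, and it suffices to prove $\tr\mathcal M>p_N$.

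\emph{Expansion of the trace.} Let $T_1<\cdots<T_Y$ be the points of an auxiliary Poisson process of rate $\omega$ on $[0,\Theta]$, independent of the clocks. The Peano--Baker series for $\omega\mathcal R$ gives
\begin{equation}
e^{\gamma\Theta}\tr\mathcal M=\E\big[\mathbf 1_{\mathcal G}\tr\big(\mathcal R(\theta(T_Y))\cdots\mathcal R(\theta(T_1))\big)\big].\label{eq:trace}
\end{equation}
The trace vanishes unless $Y=lQ$ for an integer $l$. In that case each diagonal block visits every cell $l$ times, so for large $N$ the trace is at most $p_N13^{Nl}$ in absolute value. The term $l=0$ is nonnegative. Since $Y$ is Poisson with mean $Q$, the Chernoff bound gives $\Prob(Y=lQ)\le e^{-lQ/6}$ for $l\ge2$. These terms contribute $o(1)$ as $N\to\infty$.

Stirling's formula gives $\Prob(Y=Q)\ge1/(3\sqrt Q)$. Given $Y=Q$, the $T_i$ are the order statistics of $Q$ uniform points. Call them \emph{regular} if $|T_i-i/\omega|\le\tau/5$ for all $i$. The empirical distribution function of $Q$ independent samples deviates from the true one by more than $\varepsilon$ with probability at most $2e^{-2Q\varepsilon^2}$~\cite{Massart}. With $\varepsilon=\tau/(5\Theta)$, irregular times have conditional probability at most $2\exp(-2N^3/(25(5N+4)))$. They also contribute $o(1)$ to~\eqref{eq:trace}.

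\emph{Regular times.} Fix regular times and work on $\mathcal G$. The diagonal block of cell $s$, with $-\kappa\le s<c_\star$, is
\begin{equation*}
R_{s+Q}(\theta(T_Q))\cdots R_{s+1}(\theta(T_1)).
\end{equation*}
Its gate factor is evaluated at $T_{c_\star-s}$. The set $S_\star$ is empty outside $[t_\star-\tau/2,t_\star+\tau/2]$, so the block vanishes unless $|s|\le0.7\kappa$. For such $s$, the product passes through stages $1,\ldots,N$ and then the gate, and it evaluates each cell $c$ within $0.9\tau$ of the time $c/\omega$.

The first pulse of stage $k$ is thus evaluated before $t_k+2\tau$, when $S_k=\varnothing$. The second is evaluated between $t_k+3\tau$ and $t_k+6\tau$, before the next window opens. At those times $S_k$ is the set $\hat S_k$ of operators whose clocks rang in window $k$. By~\eqref{eq:stage}, the block has trace
\begin{equation*}
6^N\tr\big(I_{S_\star}(C_\varnothing-C_{\hat S_N})\cdots(C_\varnothing-C_{\hat S_1})\big),
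\end{equation*}
with $S_\star$ evaluated at $T_{c_\star-s}$. The $\hat S_k$ are independent copies of $S$. They are also independent of $\mathcal G$ and $S_\star$, which are determined by the last two windows. Averaging over the clocks, the block contributes
\begin{equation*}
6^N\,\E\big[\mathbf 1_{\mathcal G}\tr(I_{S_\star}K^N)\big].
\end{equation*}
This is nonnegative, because $K$ is symmetric and $N$ is even. For $s=0$ we have $S_\star=\mathcal B$ on $\mathcal G$, so by Lemma~\ref{lem:det} the contribution is at least $p_03^N$.

For large $N$, regular times have conditional probability at least $1/2$. Since $\gamma\Theta=N+4/5$, we obtain
\begin{equation*}
\tr\mathcal M\ge e^{-N-4/5}\Big(\frac{p_0\,3^N}{6\sqrt Q}-o(1)\Big).
\end{equation*}
As $3>e$ and both $Q$ and $p_N$ are $O(N^4)$, this exceeds $p_N$ for large $N$.
\end{proof}

Theorems~\ref{thm:safe} and~\ref{thm:unsafe} solve the problem of Section~\ref{sec:model} for positive rates, up to the factor $49Cd$. They also show that, up to this factor, the worst-case safe rates do not improve if one certifies all mixed configurations, forbids ramps, or forbids updates that depend on the state.

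\section{Illustration on symmetric networks}\label{sec:example}

We evaluate the load when the network has symmetry, and then show what is lost without random timing.

\subsection{Vertex-transitive graphs and tori}

Let $\lambda^*$ be the supremum of the rates that are safe when assigned to every operator. Let $\mathcal L$ be the Laplacian with edge weights $a_{ij}^2$, and set $G=(I+2d\sigma^{-2}\mathcal L)^{-1}$.

\begin{corollary}\label{cor:spec}
If the weighted graph is vertex-transitive, then
\begin{equation}
\frac{\sigma}{49}\tr G\le n\lambda^*\le Cd\,\sigma\tr G,\label{eq:spec}
\end{equation}
and no positive rate vector with $\sum_b\lambda_b\ge Cd\sigma\tr G$ is safe. On the torus $(\mathbb Z/k\mathbb Z)^D$ with nearest-neighbor bounds $a\ge2\sigma$ and $k\ge\max\{3,a/\sigma\}$,
\begin{equation}
\lambda^*\asymp
\begin{cases}
\sigma^2/a,& D=1,\\
\sigma^3a^{-2}\log(a/\sigma),& D=2,\\
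\sigma^3/a^2,& D\ge3,
\end{cases}\label{eq:tori}
\end{equation}
where the implied constants depend only on $D$.
\end{corollary}

\begin{proof}
We have $\sum_je_j(\phi)=\phi^\top G^{-1}\phi$. Subject to $\phi_b=1$, its minimum is $1/G_{bb}=n/\tr G$. The minimizer is unique, and by clipping it is a profile. Replacing the maximum in~\eqref{eq:load} by the average over $j$ gives $\Lambda\ge\sum_b\lambda_b/\tr G$. For equal rates and these minimizers, the sum in~\eqref{eq:load} does not depend on $j$, so equality holds. Theorems~\ref{thm:safe} and~\ref{thm:unsafe} give the first two claims.

On the torus, take $d=2D$ and $\ell=a/\sigma$. The eigenvalues of $\mathcal L$ are $4a^2\sum_{i=1}^D\sin^2(\pi u_i)$, where $u$ ranges over the grid of spacing $1/k$ in $(-1/2,1/2]^D$. Since $k\ge\ell$, the sum $n^{-1}\tr G$ is comparable to
\begin{equation*}
\int_{[-1/2,1/2]^D}\frac{du}{1+\ell^2\|u\|^2}.
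\end{equation*}
This integral has order $\ell^{-1}$, $\ell^{-2}\log\ell$ and $\ell^{-2}$ in the three cases.
\end{proof}

A zero eigenvalue of $\mathcal L$ contributes one to $\tr G$, and hence a total rate of order $\sigma$. Every further eigenvalue below $\sigma^2/(2d)$ contributes at least half as much. Equation~\eqref{eq:tori} shows that the cubic dependence on $\sigma$ in~\eqref{eq:cubic} cannot be improved on general graphs. It also shows that a ring, the topology of the example in~\cite{MF}, tolerates a rate larger by a factor of order $a/\sigma$.

\subsection{Deterministic timing}

\begin{proposition}\label{prop:det}
On a ring of $n\ge3$ operators with coupling bounds $a\ge15\sigma$, there is a scalar system with a periodic update schedule such that every configuration reached is $\sigma$-certified, each operator updates at average rate $10\sigma/n$, and the state diverges exponentially.
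\end{proposition}

\begin{proof}
Let $\beta=5\sigma$ and $\dot z_b=-\beta z_b+3\beta\theta_bz_{b-1}$. Set $\theta_b=1$ on $[b/\beta,(b+1)/\beta)$ modulo $n/\beta$, and $\theta_b=0$ otherwise. Each operator updates twice per period. At most one coupling is active, so each held configuration has $\|e^{Mt}\|\le(1+3\beta t)e^{-\beta t}$. The square of this bound integrates to $17/(4\beta)<1/\sigma$. For positive initial states, $z_b$ at the end of its active interval is at least $3/e>1$ times $z_{b-1}$ at the start of that interval. The state therefore diverges exponentially. The strict inequality persists if the intervals are shortened slightly so that no two updates coincide.
\end{proof}

On a large ring, random timing thus raises the rate that can be guaranteed for each operator from at most order $\sigma/n$ to order $\sigma^2/a$.

\section{Conclusion}\label{sec:disc}

For linear networks with bounded couplings, certified plans and random update times, the safe update rates are described by one convex program, up to a factor that depends only on the degree. Below the threshold, operators may make permanent changes and renew certificates indefinitely, with a deployment cost comparable to that of the initial plan at any network size. Above it, some system has infinite expected cost even though all its mixed configurations are certified.

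Several limitations remain. The results take the admission test as given and do not construct a local one. The ledger ignores the size of an update, so the credit rule of~\cite{MF} can allow more when the network and the corrections are small. The two constants are far apart. The converse concerns expected cost, and it uses large subsystems with fast internal dynamics. Whether the same threshold holds for almost sure stability, or for subsystems of bounded dimension and speed, is open.

\end{document}
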